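# CONDITIONAL *U*-STATISTICS OF LARGE DEGREE

Claude

*Autonomous unpublished manuscript*

We find the minimax risk for estimating a conditional $U$-functional of degree $k$ with the least favorable kernel $|h|\le1$, up to constants independent of $n$, $k$ and the conditioning points. The regressor is real with density bounded from below on $[0,1]$, and all conditional probabilities are Hölder of order $s$ on the line. At coinciding points, uniform consistency is possible if and only if $k=o(n^{\min\{s/(s+1),\,2/3\}})$. Stute's estimate reaches this limit at interior points when the design density is Lipschitz. The critical degree for multivariate regressors is also obtained.

**1. Introduction.** This paper asks how fast the degree $k$ of a conditional $U$-statistic may grow with the sample size $n$. An ordinary $U$-statistic with kernel $|h|\le1$ has variance at most $k/n$ [Hoeffding (1948)], so every $k=o(n)$ is admissible. We shall see that after conditioning the answer depends on the location of the conditioning points.

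Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., with $X_i$ real and $Y_i$ in a Euclidean space. Write $P_z$ for the law of $Y_1$ given $X_1=z$. For

$$m(\mathbf x)=\int h\,dP_{x_1}\cdots dP_{x_k},\qquad \mathbf x=(x_1,\ldots,x_k),$$

Stute (1991) proposed the estimate

$$u_n(\mathbf x)=\frac{\sum_\beta h(Y_{\beta_1},\ldots,Y_{\beta_k})\prod_jK[(x_j-X_{\beta_j})/a]}{\sum_\beta\prod_jK[(x_j-X_{\beta_j})/a]},$$

where $\beta$ runs through the $k$-tuples of distinct indices. He showed that, for fixed $k$, it converges at the one-dimensional rate. Large degrees have a natural meaning. If $h$ is a test, then $m(\mathbf x)$ is its power in a planned experiment with design $\mathbf x$. The question is then how large an experiment can be assessed from a pilot sample of size $n$.

Fix $s>0$, $L>0$ and $0<b\le1$, and put $q=\lceil s\rceil$. Let $\Sigma(s,L)$ consist of the functions on $\mathbb R$ with

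$$|g^{(q-1)}(z)-g^{(q-1)}(z')|\le L|z-z'|^{s-q+1}.$$

Our model $\mathcal P$ is given by two conditions:

(i) $X_1$ has a density $f$ with $f\ge b$ on $[0,1]$;

(ii) there is a version $P_z$, $z\in\mathbb R$, such that $z\mapsto P_z(A)$ belongs to $\Sigma(s,L)$ for every Borel set $A$.

For $s=1$, (ii) is the total variation smoothness of Neykov, Balakrishnan and Wasserman (2021). It is imposed on the whole line, so that the endpoints of $[0,1]$ play no special role. For $\mathbf x\in[0,1)^k$ we study

$$R_n(\mathbf x)=\sup_{|h|\le1}\ \inf_{\hat m}\ \sup_{\mathcal P}\ \mathbb E[\hat m-m(\mathbf x)]^2 .$$

Unless otherwise stated, $c$, $C$ and the constants in $\asymp$ depend only on $s$, $L$ and $b$.

Sections 2 and 3 determine the order of $R_n(\mathbf x)$ for all $n$, $k$, $s$ and $\mathbf x$ (Theorem 1). The diagonal is the worst case, and there

$$R_n(x,\ldots,x)\asymp\min\left\{1,\ \left(\frac{k^{1+1/s}}{n}\right)^{2s/(2s+1)}+\frac{k^{3/2}}{n}\right\}.\tag{1.1}$$

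Thus smoothness beyond $s=2$ does not raise the critical degree above $n^{2/3}$. Off the diagonal there is a second transition, at $s=3$. For evenly spread points and $s\ge1$, the whole range $k=o(n)$ is recovered. Section 4 treats $u_n$ itself at interior diagonal points. For $s\le2$ and a mildly smooth $f$, it attains (1.1), and its normal limit for nondegenerate symmetric kernels persists up to the critical degree (Theorem 2). Section 5 gives the critical degree for multivariate $X$'s (Theorem 3). Section 6 contains examples.

Later work on conditional $U$-statistics, such as Stute (1994) and Dony and Mason (2008), keeps $k$ fixed. The closest result known to us is the finite-sample inequality of Derumigny (2019), Proposition 5. Its exponent contains the factor $a^k$, so for small bandwidths it is uninformative once $k$ grows faster than $\log n$. Growing degrees in the unconditional setting are studied by Frees (1989), Minsker (2022), and Barthel and Jentsch (2026), among others.

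Our lower bounds are related to the estimation of a nonnegative function where it is small. The first term in (1.1) is $k^2$ times the squared rate at level $1/k$ in Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016). Theorem 3 of the latter paper uses linear functions at a boundary point to show that smoothness alone does not guarantee such rates. The parabolas in Section 3 are an interior, multiscale version of that idea.

The upper bound has two main ingredients. Bias reduction uses signed weights, and the absolute sum of their $k$-fold products can be exponential in $k$. Lemma 2.1 shows that the variance nevertheless depends only on an additive quantity. Lemma 2.2 bounds this quantity by limiting how often a smooth conditional probability can nearly vanish.

**2. The upper bound.** Fix $\mathbf x\in[0,1)^k$. Dyadic intervals are half-open subintervals of $[0,1)$. For an interval $I$, let $N(I)=\#\{j:x_j\in I\}$, and let $3I$ be the concentric interval of triple length.

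For $t>k$, let $\mathcal Q=\mathcal Q(t)$ be the family of maximal dyadic intervals $Q$ with $N(Q)\ge t|Q|$. This is the Calderón–Zygmund decomposition of $\sum\delta_{x_j}$. Its members are disjoint, cover all the $x_j$, and satisfy

$$t|Q|\le N(Q)<2t|Q|,\qquad \frac1{2t}<|Q|\le\frac kt .\tag{2.1}$$

One may view $|Q|$ as the bandwidth at which each $x_j\in Q$ can be given about $n/t$ observations of its own.

Let $\ell_I$ be the largest length of a member of $\mathcal Q$ contained in $I$, or zero if there is none. Put

$$\mathcal I_s=\begin{cases}\varnothing,&s\le2,\\ \text{all dyadic intervals},&2<s<3,\\ \{[0,1)\},&s\ge3,\end{cases}$$

and

$$T(t)=t\sum_{Q\in\mathcal Q}|Q|^{1+s},\qquad S(t)=t\sum_{I\in\mathcal I_s}|I|^{s-2}\ell_I^3 .$$

The minimax risk will turn out to be of the order

$$\varrho_n(\mathbf x)=\min\left\{1,\ \inf_{t>k}\left[\frac tn\big(1+S(t)\big)+T(t)^2\right]\right\}.\tag{2.2}$$

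We begin with an inequality for product weights. For a signed measure $\nu$, write $\nu g=\int g\,d\nu$, and let $\|\nu\|$ be the total mass of $|\nu|$.

LEMMA 2.1. *Let $B_1,\ldots,B_k$ be disjoint finite sets, and let $w_i$ be real numbers with $\sum_{i\in B_j}w_i=1$ for each $j$. Let the $Y_i$ be independent with laws $G_i$, and let $F_1,\ldots,F_k$ be probability measures. Put*

$$D=\sum_j\Big\|\sum_{i\in B_j}w_iG_i-F_j\Big\|,\qquad V=3\max_j\sum_{i\in B_j}w_i^2+\sum_j\sum_{i\in B_j}w_i^2\,\|(G_i-3F_j)^+\|.$$

*For $|h|\le1$, let $U^*$ be the truncation to $[-1,1]$ of*

$$U=\sum_{\beta\in B_1\times\cdots\times B_k}h(Y_{\beta_1},\ldots,Y_{\beta_k})\prod_jw_{\beta_j}.$$

*Then, with an absolute constant $C$,*

$$\mathbb E\Big[U^*-\int h\,dF_1\cdots dF_k\Big]^2\le C(D^2+V).$$

PROOF. The left side is at most 4, so assume $D\le1/2$ and $V\le1$. It suffices to treat $U$. Put $\bar F_j=\sum_{B_j}w_iG_i$ and $\delta_j=\|\bar F_j-F_j\|$. The absolute bias of $U$ is at most $\prod(1+\delta_j)-1\le2D$.

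For the variance, approximate $h$ in $L^2$ of the $k$th power of $\sum G_i+\sum F_j$. We may thus suppose that $h$ is constant on products of atoms of a finite partition. On the corresponding finite-dimensional space of step functions, consider the nonnegative quadratic forms

$$\Phi_j(g)=(\bar F_jg)^2,\qquad \Psi_j(g)=\sum_{i\in B_j}w_i^2\operatorname{Var}g(Y_i).$$

By independence of the blocks,

$$\operatorname{Var}U=\Big[\bigotimes_j(\Phi_j+\Psi_j)-\bigotimes_j\Phi_j\Big](h)\le V\Big[\bigotimes_j(\Phi_j+V^{-1}\Psi_j)\Big](h).\tag{2.3}$$

The inequality holds because $V\le1$ and every term in the expanded difference contains at least one $\Psi_j$.

We dominate each factor on the right by a measure. Drop the index $j$ and let $F^0=F\wedge\bar F^+$. This measure lies between $F$ and $\bar F$. Hence $F-F^0$ and $E=|\bar F-F^0|$ have mass at most $\delta$, and $\alpha=\|F^0\|$ lies in $[1/2,1]$. With $\gamma=F^0g/\alpha$, the Cauchy–Schwarz inequality gives

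$$\Phi(g)\le(1+\delta)(\alpha\gamma^2+Eg^2).$$

Put $W=\sum_{i\in B}w_i^2(G_i-3F)^+$ and $H=F-F^0+W/V$. Since $\sum_{i\in B}w_i^2G_i\le VF+W$,

$$V^{-1}\Psi(g)\le F^0(g-\gamma)^2+H(g-\gamma)^2 .$$

Now $\alpha\gamma^2+F^0(g-\gamma)^2=F^0g^2$, and $(g-\gamma)^2\le2g^2+2F^0g^2/\alpha$. Therefore

$$\Phi(g)+V^{-1}\Psi(g)\le\nu g^2,\qquad \nu=(1+\delta)(F^0+E)+2H+2\|H\|F^0/\alpha,$$

where

$$\|\nu\|\le(1+\delta)^2+4\delta+4\|W\|/V\le\exp(6\delta+4\|W\|/V).$$

Tensor products preserve the order of nonnegative forms, and $\sum_j\|W_j\|\le V$. So (2.3) yields $\operatorname{Var}U\le V\prod\|\nu_j\|\le e^7V$. □

To control $V$, set

$$e(I)=\sup_{v,z\in I}\|(P_z-3P_v)^+\|.$$

Since $P_z-3P_v\le P_z+P_{2v-z}-2P_v$, inequality (A1) of the Appendix gives

$$\|(P_z-3P_v)^+\|\le C|z-v|^{\min(s,2)}.\tag{2.4}$$

For $s>2$, the sum over many intervals admits a better bound.

LEMMA 2.2. *Let $s>2$, and let $\mathcal F$ be a family of dyadic intervals of common length $\ell$. Let $\Gamma(\mathcal F)$ be the sum of $|I|^{s-2}$ over those $I\in\mathcal I_s$ which contain a member of $\mathcal F$. Under* (ii),

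$$\sum_{Q\in\mathcal F}e(Q)\le C\ell^2\,\Gamma(\mathcal F).$$

PROOF. After splitting $\mathcal F$ into 36 subfamilies, we may assume that its members $Q_1,\ldots,Q_r$ have left endpoints with $c_{i+1}-c_i\ge36\ell$. Choose any $v_i,z_i\in Q_i$. Hahn decompositions of the measures $P_{z_i}-3P_{v_i}$ generate a finite partition. Writing $p_A(z)=P_z(A)$ for its atoms $A$, we have

$$\|(P_{z_i}-3P_{v_i})^+\|=\sum_A[p_A(z_i)-3p_A(v_i)]^+.$$

Put $\sigma=\min(s-2,1)$. Grouping the atoms by sign and applying (A2), we get

$$\sum_A|p_A''(z)|\le C,\qquad\sum_A|p_A''(z)-p_A''(z')|\le C|z-z'|^\sigma.\tag{2.5}$$

Fix one atom, and write $p=p_A$ and $u=p''$. With $\operatorname{av}$ denoting the mean over an interval, define

$$\omega_i=\operatorname{av}_{3Q_i}|u-u(c_i)|+\operatorname{av}_{[c_i,c_{i+1}]}|u-u(c_i)|+|u(c_{i+1})-u(c_i)|,\qquad i<r,$$

and $\omega_r=\operatorname{av}_{3Q_r}|u-u(c_r)|+|u(c_r)|$. Also let $\alpha_i=\int_{3Q_i}|u|$.

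Call $i$ active if $p(z_i)>3p(v_i)$. Since $p\ge0$, an active index satisfies

$$p(v_i)<p(z_i)-2p(v_i)\le p(z_i)+p(2v_i-z_i)-2p(v_i)\le|z_i-v_i|\,\alpha_i .\tag{2.6}$$

Thus $0<p(z_i)-p(v_i)\le2|z_i-v_i|\alpha_i$. By the mean value theorem, $|p'|\le2\alpha_i$ somewhere in $Q_i$, and hence $|p'(c_i)|\le3\alpha_i$.

Let $i<i'$ be successive active indices and $\Omega=\omega_i+\cdots+\omega_{i'}$. By telescoping, the mean of $|u-u(c_i)|$ is at most $\Omega$ on each of $3Q_i$, $3Q_{i'}$ and $[c_i,c_{i'}]$. Consequently,

$$(c_{i'}-c_i)\big(|u(c_i)|-\Omega\big)\le|p'(c_{i'})-p'(c_i)|\le3(\alpha_i+\alpha_{i'})\le18\ell\big(|u(c_i)|+\Omega\big).$$

As $c_{i'}-c_i\ge36\ell$, this forces $|u(c_i)|\le3\Omega$. For the last active index the same bound holds, by telescoping, with $\Omega=\omega_i+\cdots+\omega_r$. In either case (2.6) gives

$$p(z_i)-3p(v_i)\le\ell\alpha_i\le12\ell^2\Omega .$$

Each $\omega_i$ is used at most twice, so

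$$\sum_i[p(z_i)-3p(v_i)]^+\le24\ell^2\sum_i\omega_i .$$

Summing over the atoms and using (2.5), we obtain

$$\sum_ie(Q_i)\le C\ell^2\Big[1+\sum_{i<r}(c_{i+1}-c_i)^\sigma\Big].$$

For $s\ge3$ the bracket is at most 2. For $2<s<3$, consider the smallest dyadic interval containing $Q_i$ and $Q_{i+1}$. It has length at least $c_{i+1}-c_i$ and its midpoint lies in $(c_i,c_{i+1}]$. These intervals are therefore distinct, and the bracket is at most $2\Gamma(\mathcal F)$. □

We can now construct the estimate.

LEMMA 2.3. *For every $t>k$ and $|h|\le1$ there is an estimate $\hat m$ such that*

$$\sup_{\mathcal P}\mathbb E[\hat m-m(\mathbf x)]^2\le C\left[\frac tn\big(1+S(t)\big)+T(t)^2\right].$$

PROOF. If $t>bn/(4q)$, take $\hat m=0$. Otherwise put $M=\lfloor bn/(4qt)\rfloor\asymp n/t$.

Cut each dyadic interval $I$ into $2q$ equal parts, and call the $q$ odd-numbered parts its cells. Call $I$ sparse if some cell contains fewer than $bn|I|/(4q)$ of the $X_i$. By Chernoff's bound,

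$$\mathbb P(I\text{ is sparse})\le q\exp[-bn|I|/(16q)].\tag{2.7}$$

If $[0,1)$ is sparse, put $\hat m=0$. This contributes at most $Ct/n$ to the risk. In what follows we work on the complementary event.

Call $I$ bad if $N(I)\ge t|I|$, or if $N(I)\ge1$ and $I$ is sparse. Let $\mathcal J$ consist of the maximal intervals among the parents of bad intervals. They are disjoint, they cover the $x_j$, and none is bad. Thus each $J\in\mathcal J$ has $1\le N(J)<t|J|$, and each of its cells contains at least $MN(J)$ design points.

By a fixed rule involving only the $X$'s, give each $j$ with $x_j\in J$ a collection of $M$ groups, each consisting of one design point from every cell of $J$. No observation is used twice. Let $B_j$ be the set of indices given to $j$. For $i\in B_j$, let $Mw_i$ be the coefficient of $X_i$ in Lagrange interpolation at $x_j$ from its group.

The points of a group are at least $|J|/(2q)$ apart, so $|w_i|\le(2q)^{q-1}/M$. The weights reproduce polynomials of degree less than $q$. Applying Taylor's formula to each $P_z(A)$, we find

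$$\sum_{B_j}w_i=1,\qquad\sum_{B_j}w_i^2\le C\frac tn,\qquad\Big\|\sum_{B_j}w_iP_{X_i}-P_{x_j}\Big\|\le C|J|^s .$$

Take $\hat m=U^*$ and apply Lemma 2.1 conditionally on the $X$'s, with $G_i=P_{X_i}$ and $F_j=P_{x_j}$. Here

$$D\le Ct\sum_{J\in\mathcal J}|J|^{1+s},\qquad V\le C\frac tn(1+Z),\qquad Z=t\sum_{J\in\mathcal J}|J|\,e(J).$$

It remains to compare the random family $\mathcal J$ with $\mathcal Q$. Write $Q^{(r)}$ for the $r$th ancestor of $Q$, omitting terms for which it does not exist. Each $J\in\mathcal J$ has a bad child, which contains some $x_j$. Let $Q\in\mathcal Q$ contain this point. Since $Q$ is bad, its parent lies in $J$. So $J=Q^{(r)}$ for some $r\ge1$, and $Q^{(r-1)}$ is bad.

For $r\ge2$, the interval $Q^{(r-1)}$ can be bad only by being sparse. Since $n|Q|\ge1$ by (2.1), inequality (2.7) shows that

$$\mathbb P(Q^{(r-1)}\text{ is bad})\le C\exp(-c2^r),\qquad r\ge1.$$

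Minkowski's inequality now gives $\mathbb ED^2\le CT^2$. Likewise,

$$\mathbb EZ\le C\sum_{r\ge1}2^r\exp(-c2^r)\;t\sum_{Q\in\mathcal Q}|Q|\,e(Q^{(r)}).$$

If $s\le2$, then (2.4) yields $\mathbb EZ\le CT$, and $(t/n)T\le t/n+T^2$.

If $s>2$, let $\mathcal Q_\ell$ consist of the members of $\mathcal Q$ of length $\ell$. At most $2^r$ of them share an $r$th ancestor, and passing to ancestors does not increase $\Gamma$. By Lemma 2.2,

$$t\sum_Q|Q|\,e(Q^{(r)})\le C8^r\,t\sum_\ell\ell^3\,\Gamma(\mathcal Q_\ell)\le C8^rS .$$

In the last step we summed, for each $I$, a geometric series over $\ell\le\ell_I$. Hence $\mathbb EZ\le CS$. □

The weights depend on $s$ and $b$, but not on $h$ or $f$.

**3. The minimax risk.** The lower bounds all come from one construction, in which $h$ records whether a rare response has occurred. We use the convention $0/0=0$.

LEMMA 3.1. *Let $\mathcal Y$ be a finite set, $A_1,\ldots,A_k\subset\mathcal Y$ and $0<\eta\le1$. Suppose that functions $0\le\Delta_y\le p_y$, $y\in\mathcal Y$, satisfy:*

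(a) *$\sum_yp_y\le1/4$, and $\sum_{y\in A}p_y$ and $\sum_{y\in A}(p_y+\eta\Delta_y)$ belong to $\Sigma(s,L)$ for all $A\subset\mathcal Y$;*

(b) *$\sum_j\sum_{y\in A_j}p_y(x_j)\le C_0$ and $\sum_j\sum_{y\in A_j}\Delta_y(x_j)\ge c_0>0$;*

(c) *$n\eta^2\sum_y\int_0^1\Delta_y^2/p_y\le C_0$.*

*Then $R_n(\mathbf x)\ge c\eta^2$, where $c>0$ depends only on $c_0$ and $C_0$.*

PROOF. Identify $\mathcal Y$ with a set of response values, and let $X_1$ be uniform on $[0,1]$. For $0\le\theta\le\eta$, let $P_z^\theta$ give mass $p_y(z)+\theta\Delta_y(z)$ to $y$, and the remaining mass to one further point. By (a), the laws for $\theta=0$ and $\theta=\eta$ belong to $\mathcal P$.

For $h=\prod_j1_{\{y_j\notin A_j\}}$ the target is

$$m_\theta=\prod_j\Big[1-\sum_{y\in A_j}(p_y+\theta\Delta_y)(x_j)\Big].$$

Each factor is at least $1/2$. So (b) gives $m_\theta\ge e^{-4C_0}$ and $-dm_\theta/d\theta\ge c_0m_\theta$. Thus $m_0-m_\eta\ge c_0e^{-4C_0}\eta$.

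Since $(\sum\Delta_y)^2\le\frac14\sum\Delta_y^2/p_y$, the $\chi^2$ divergence for one observation is at most $2\eta^2\sum\int_0^1\Delta_y^2/p_y$. By (c), the Kullback–Leibler divergence for the sample is at most $2C_0$. Apply (A3). □

THEOREM 1. *In the model* (i)–(ii), *for all $n,k\ge1$ and all $\mathbf x\in[0,1)^k$,*

$$R_n(\mathbf x)\asymp\varrho_n(\mathbf x),$$

*where $\varrho_n$ is given by* (2.2).

PROOF. Lemma 2.3 and the estimate $\hat m=0$ give the upper bound. For the lower bound, put $\eta^2=\varrho_n(\mathbf x)/3$ and $t=n\eta^2$. If $t>k$, then

$$\eta^2(1+S(t))+T(t)^2\ge3\eta^2,$$

so that $T(t)\ge\eta$ or $S(t)\ge1$. This leaves three cases, and we verify the assumptions of Lemma 3.1 in each.

Fix a smooth function $0\le\phi\le1$ which equals 1 on $[0,1]$ and has support in $(-1,2)$. Let $\phi_I$ be its affine copy equal to 1 on $I$ and supported in $3I$. Below, $\varepsilon>0$ is a small constant depending on $s$ and $L$.

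*Case 1: $t\le k$.* Let $\mathcal Y$ have one element, and take $A_j=\mathcal Y$ and $p=\Delta=1/(4k)$. Conditions (a)–(c) are immediate.

*Case 2: $t>k$ and $T\ge\eta$.* Go through $\mathcal Q$ in order of decreasing length, keeping $Q$ whenever $3Q$ is disjoint from the triples of those already kept. Let $\mathcal Y$ be the resulting family. Every member of $\mathcal Q$ lies in $7Q$ for some $Q\in\mathcal Y$ at least as long. Hence

$$T'=t\sum_{Q\in\mathcal Y}|Q|^{1+s}\ge T/7 .$$

With $\lambda=\varepsilon/T'$, set

$$p_Q\equiv\lambda|Q|^s,\qquad\Delta_Q=\lambda|Q|^s\phi_Q,\qquad A_j=\{Q\in\mathcal Y:x_j\in Q\}.$$

By (2.1), $\sum p_Q\le2\lambda T'=2\varepsilon$. The functions $|Q|^s\phi_Q$ have disjoint supports and belong to $\Sigma(s,C)$, while $\eta\lambda\le7\varepsilon$. This proves (a). Both sums in (b) equal $\lambda\sum N(Q)|Q|^s$, which lies in $[\varepsilon,2\varepsilon]$. The expression in (c) is at most $3\lambda T'=3\varepsilon$.

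*Case 3: $t>k$ and $S\ge1$.* Here $s>2$. Let $\mathcal Y=\{I\in\mathcal I_s:\ell_I>0\}$. For $I\in\mathcal Y$, choose a member $Q_I\subset I$ of $\mathcal Q$ of length $\ell_I$, and let $c_I$ be its left endpoint. With $\lambda=\varepsilon/S\le\varepsilon$, set

$$p_I(z)=\lambda|I|^{s-2}\big[\ell_I^2+(z-c_I)^2\big]\phi_I(z),\qquad\Delta_I(z)=\lambda|I|^{s-2}\ell_I^2\,\phi_I(z),$$

and $A_j=\{I\in\mathcal Y:x_j\in Q_I\}$.

The derivatives of $p_I$ and $\Delta_I$ of order $0\le r\le q$ are bounded by $C\varepsilon|I|^{s-r}$. For $s\ge3$ there is only one $I$, and (a) follows. For $2<s<3$, a point lies in $3I$ for at most three dyadic intervals of each length. Thus $\sum p_I\le C\varepsilon$, and the second derivative of any sum in (a) changes between $z$ and $z'$ by at most

$$C\varepsilon\sum_{r\ge0}2^{-r(s-2)}\min(1,2^r|z-z'|)\le C\varepsilon|z-z'|^{s-2}.$$

So (a) holds again. By (2.1), the second sum in (b) lies in $[\varepsilon,2\varepsilon]$, and the first is at most twice the second. Finally, the expression in (c) is at most

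$$t\lambda\sum_I|I|^{s-2}\ell_I^4\int_{\mathbb R}\frac{dz}{\ell_I^2+z^2}=\pi\lambda S=\pi\varepsilon .\qquad\square$$

COROLLARY 3.2. *Formula* (1.1) *holds for every $x\in[0,1)$, and $\sup_{\mathbf x}R_n(\mathbf x)$ is of the same order. These quantities tend to zero if and only if*

$$k=o\big(n^{\min\{s/(s+1),\,2/3\}}\big).$$

PROOF. Put $a=k/t<1$. For any $\mathbf x$, (2.1) gives $T\le ka^s$. For $s>2$ it also gives

$$S\le\sum_Qt|Q|^3\sum_{I\supset Q}|I|^{s-2}\le Cka^2.$$

On the diagonal, $\mathcal Q$ consists of one interval with length in $(a/2,a]$, so both bounds are sharp. We therefore have to evaluate

$$\inf_{0<a<1}\left[\frac k{na}+1_{\{s>2\}}\frac{k^2a}n+k^2a^{2s}\right].$$

By (A4), its order is

$$\frac kn+1_{\{s>2\}}\frac{k^{3/2}}n+\left(\frac{k^{1+1/s}}n\right)^{2s/(2s+1)}.$$

Since $k\le k^{3/2}$, and $k^{3/2}\le k^{1+1/s}$ when $s\le2$, truncation at 1 gives (1.1). □

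**4. The kernel estimate.** We return to $u_n$, defined as zero when its denominator vanishes. Let $K\ge0$ be bounded and even, vanish outside $[-1,1]$ and have integral 1. In this section constants may also depend on $K$.

THEOREM 2. *Assume* (i)–(ii) *with $s\le2$. If $s>1$, assume also that $|f(z)-f(z')|\le L|z-z'|^{s-1}$ on $[0,1]$. Let $\mathbf x=(x,\ldots,x)$, $[x-a,x+a]\subset[0,1]$ and $|h|\le1$. Then*

$$\mathbb E[u_n(\mathbf x)-m(\mathbf x)]^2\le C\left[\frac k{na}+k^2a^{2s}\right].\tag{4.1}$$

*Next, fix $x$ and the distribution, with $f$ continuous at $x$. Let $k$, $a$ and a symmetric $h$ vary with $n$, and put*

$$g(y)=\int h(y,\cdot)\,dP_x^{k-1}-m(\mathbf x),\qquad\zeta=P_xg^2 .$$

*If $k/(na)\to0$, $nka^{2s+1}\to0$ and $\liminf k\zeta>0$, then*

$$\left(\frac{na}{k^2\zeta}\right)^{1/2}[u_n(\mathbf x)-m(\mathbf x)]\to\mathcal N\left(0,\frac{\int K^2}{f(x)}\right)\quad\textit{in distribution}.$$

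With $a=(nk)^{-1/(2s+1)}$, the bound (4.1) matches (1.1). The two bandwidth conditions for normality can be met exactly when $k=o(n^{s/(s+1)})$. By (A2), a model with $s>2$ is contained in one with $s=2$. So, for Lipschitz $f$, the estimate $u_n$ reaches the critical degree for every $s$.

PROOF. Put $\tau=k/(na)$, $K_i=K[(x-X_i)/a]$ and $\Lambda=\sum K_i$. We may assume $k\|K\|_\infty\le bna/4$, since (4.1) is trivial otherwise. By Chebyshev's inequality, $\Lambda\ge bna/2$ outside an event of probability $C/(na)$. Discard that event and condition on all the distances $|X_i-x|$.

The $K_i$ are now fixed, and the $Y_i$ are independent. If $|X_i-x|=r\le a$, the law $G_i$ of $Y_i$ satisfies

$$G_i-P_x=\frac{P_{x+r}+P_{x-r}-2P_x}2+\frac{f(x+r)-f(x-r)}{2[f(x+r)+f(x-r)]}\,(P_{x+r}-P_{x-r}).$$

Hence $\|G_i-P_x\|\le Ca^s$. Write $u_n=\sum_\beta p_\beta h(Y_\beta)$, where $(p_\beta)$ is a probability distribution. It follows that the conditional bias is at most $Cka^s$ in absolute value.

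Let $\beta$ be drawn from $(p_\beta)$. Given its other coordinates, $\beta_j$ takes an unused value $i$ with probability

$$\frac{K_i}{\Lambda-\sum_{l\ne j}K_{\beta_l}}\le\frac C{na}.\tag{4.2}$$

So a given index occurs in $\beta$ with probability at most $C\tau$, and a given pair with probability at most $C\tau^2$.

Let $h(Y_\beta)=\sum_{A\subset\beta}h_{\beta,A}$ be the Hoeffding decomposition. For $r=1,2$, orthogonality and the Cauchy–Schwarz inequality give, conditionally,

$$\sum_{|A|\ge r}\mathbb E\Big[\sum_{\beta\supset A}p_\beta h_{\beta,A}\Big]^2\le C\tau^r\sum_\beta p_\beta\,\mathbb Eh(Y_\beta)^2 .\tag{4.3}$$

This is the variance drop argument; cf. Madiman and Barron (2007). The case $r=1$ proves (4.1).

For the limit law, couple each $Y_i$ having $K_i>0$ with a variable $Y_i'$ of law $P_x$, independently over $i$, so that $\mathbb P(Y_i\ne Y_i')\le Ca^s$. Let $u_n'$ be computed from the $Y_i'$. Applying (4.3) to the kernel $h(Y_\beta)-h(Y_\beta')$, we get

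$$\mathbb E(u_n-u_n')^2\le C(\tau ka^s+k^2a^{2s})=o(\tau).$$

By (4.3) with $r=2$,

$$u_n'-m(\mathbf x)=\sum_i\pi_i\,g(Y_i')+O_{\mathbb P}(\tau),$$

where $\pi_i$ is the probability that $i$ occurs in $\beta$. From (4.2), $\pi_i=(1+O(\tau))kK_i/\Lambda$. By the law of large numbers, the conditional variance of the linear term is asymptotic in probability to $k\zeta\tau\int K^2/f(x)$. It is thus at least of order $\tau$, while each summand is $O(\tau)$. Lindeberg's theorem applies. □

**5. Multivariate regressors.** Now let $X_1$ take values in $\mathbb R^d$. Replace $[0,1]$ by $[0,1]^d$ in (i), and impose the Hölder condition in (ii) on all partial derivatives of order $q-1$. Lemmas 2.1 and 3.1 and inequality (2.4) are unchanged, with constants now depending on $d$. Here we determine only the critical degree for the worst $\mathbf x$.

THEOREM 3. *Let $d\ge2$. Then $\sup_{\mathbf x}R_n(\mathbf x)\to0$ if and only if $k=o(k_n^*)$, where*

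$$k_n^*=\begin{cases}n^{s/(s+d)},&s\le2,\\ (n\log n)^{1/2},&s>2,\ d=2,\\ n^{s/(2s+d-2)},&s>2,\ d\ge3.\end{cases}$$

PROOF. For necessity, take $\mathbf x=(x,\ldots,x)$. Apply Lemma 3.1 with $\eta=1$, a one-point set $\mathcal Y=A_j$, and

$$p(z)=\varepsilon(k^{-1}+|z-x|^2)\phi(z),\qquad\Delta(z)=\varepsilon k^{-1}\psi\big(k^{1/s}(z-x)\big).$$

Here $\phi$ and $\psi$ are smooth and compactly supported, with values in $[0,1]$. Further, $\phi=1$ on $[-1,2]^d$, $\psi(0)=1$, and $\psi$ vanishes outside the unit ball. Conditions (a) and (b) hold for small $\varepsilon$. The expression in (c) is at most

$$\frac n{k^2}\int_{|z|\le k^{-1/s}}\frac{dz}{k^{-1}+|z|^2}.$$

In the three cases the integral is $O(k^{1-d/s})$, $O(\log(k+1))$ and $O(k^{-(d-2)/s})$, respectively. So (c) holds along any subsequence on which $k/k_n^*$ is bounded away from zero.

For sufficiency, choose a unisolvent set in $(0,1)^d$ for the polynomials of degree less than $q$. Take as cells small disjoint cubes around its points. Interpolation from one point in each cell then has uniformly bounded coefficients on $[0,1]^d$. Transfer the cells to every dyadic cube by scaling.

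Let $a$ be dyadic with $na^d/k\to\infty$. Outside an event of probability $Ck\exp(-cna^d)\to0$, every cell of every dyadic cube of side $a$ containing some $x_j$ holds at least $cna^d$ design points. As in Lemma 2.3, give each $j$ its own $\lfloor c'na^d/k\rfloor$ groups, with $c'$ small. By (2.4),

$$D\le Cka^s,\qquad V\le\frac{Ck}{na^d}\big(1+ka^{\min(s,2)}\big).$$

Take $a\asymp\delta k^{-1/s}$ for a fixed small $\delta$. Then $D\le C\delta^s$. Moreover, $V\le C_\delta k^{1+d/s}/n$ if $s\le2$, and $V\le C_\delta k^{2+(d-2)/s}/n$ if $s>2$. Letting $n\to\infty$ and then $\delta\to0$ settles the first and third cases. It also settles the second when $k\le n^{1/3}$.

In the remaining case, fix $1/s<\gamma<\gamma'<1/2$. Use all dyadic $a$ in $[k^{-\gamma'},k^{-\gamma}]$. Their number $G$ is of order $\log n$, and $na^2/k\to\infty$ uniformly. With probability tending to one, the cell counts hold at all these scales.

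Allocate the groups in order of increasing $a$. The scales up to $a$ use at most $Cc'na^2$ observations in total, so for small $c'$ all groups can be chosen disjoint. Average the weights over the $G$ scales. Then

$$D\le Ck^{1-s\gamma}\to0,\qquad V\le\frac C{G^2}\sum_a\frac k{na^2}(1+ka^2)\le\frac{Ck^2}{n\log n}\to0 .$$

Lemma 2.1 gives the assertion. □

**6. Examples.** We return to real $X$'s.

EXAMPLE 6.1. Let $Y$ be binary with success probability $p(z)$, and let $h=\max_jy_j$. Then

$$m(x,\ldots,x)=1-[1-p(x)]^k$$

is the probability of at least one success in $k$ trials at $x$. On the diagonal, the term $I=[0,1)$ makes up a fixed fraction of $S(t)$. Hence a one-point set $\mathcal Y$ suffices in all three cases of the proof of Theorem 1, and this single kernel already has minimax risk (1.1). In particular, the barrier $n^{2/3}$ is caused by success probabilities that are quadratic polynomials on $[0,1]$.

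EXAMPLE 6.2. Let $\kappa$ be a power of two dividing $k$. Choose one site in each dyadic interval of length $1/\kappa$, and repeat it $k/\kappa$ times. With $a=k/(\kappa t)<1/\kappa$, the family $\mathcal Q$ consists of $\kappa$ intervals of length comparable to $a$. Thus $T\asymp ka^s$ and, for $s>2$, $S\asymp ka^2\kappa^{2-\min(s,3)}$. Theorem 1 and (A4) give

$$R_n(\mathbf x)\asymp\min\left\{1,\ \frac kn+\left(\frac{k^{1+1/s}}{\kappa n}\right)^{2s/(2s+1)}+1_{\{s>2\}}\frac{k^{3/2}}{n\kappa^{\min(s,3)/2}}\right\}.$$

The risk tends to zero if and only if $k=o(n)$ and

$$k=\begin{cases}o\big((\kappa n)^{s/(s+1)}\big),&s\le2,\\ o\big(\kappa^{s/3}n^{2/3}\big),&2\le s\le3,\\ o\big(\kappa n^{2/3}\big),&s\ge3.\end{cases}$$

Subject to $k=o(n)$, three derivatives allow each site to be repeated as often as if it were the only one. With less smoothness, the admissible number of repetitions per site falls as sites are added.

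EXAMPLE 6.3. Taking $\kappa=k$ in the preceding example gives evenly spread points. Then

$$R_n(\mathbf x)\asymp\min\left\{1,\ \frac kn+\left(\frac{k^{1/s}}n\right)^{2s/(2s+1)}\right\}.$$

For $s\ge1$, the power of any test in an evenly spread experiment of size $o(n)$ can therefore be estimated uniformly consistently. When all the trials are made at one point, this is possible for all tests only within the range of Corollary 3.2.

## APPENDIX

Let $g\in\Sigma(s,L)$ and $0\le g\le1$. The Taylor polynomial of $g$ at any point is bounded by $C$ within unit distance of that point. So all derivatives of $g$ of order less than $q$ are bounded by $C$. Taylor's formula then gives

$$\text{(A1)}\qquad|g(z+r)+g(z-r)-2g(z)|\le C|r|^{\min(s,2)}$$

and, for $s>2$,

$$\text{(A2)}\qquad|g''(z)|\le C,\qquad|g''(z)-g''(z')|\le C|z-z'|^{\min(s-2,1)}.$$

Next, suppose that two laws of the sample have Kullback–Leibler divergence at most $\alpha$, and that their parameter values $m_0$ and $m_1$ differ by $\delta$. Theorem 2.2 of Tsybakov (2009) and Markov's inequality show that every estimate satisfies

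$$\text{(A3)}\qquad\max_{i=0,1}\mathbb E_i(\hat m-m_i)^2\ge\delta^2e^{-\alpha}/16 .$$

Finally, for positive $A$, $a_0$ and finitely many positive $B_i$, $\gamma_i$,

$$\text{(A4)}\qquad\inf_{0<a<a_0}\Big[\frac Aa+\sum_iB_ia^{\gamma_i}\Big]\asymp\frac A{a_0}+\sum_i\big(A^{\gamma_i}B_i\big)^{1/(1+\gamma_i)},$$

with constants depending only on the exponents. The lower bound follows by keeping one $i$ at a time. For the upper bound, let $a$ approach the smallest of $a_0$ and the numbers $(A/B_i)^{1/(1+\gamma_i)}$.

## REFERENCES

BARTHEL, E. and JENTSCH, C. (2026). Generalized U-statistics with sample-size-dependent kernels: Limit theorems and bootstrap consistency. arXiv:2612.39910.

DERUMIGNY, A. (2019). Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914.

DONY, J. and MASON, D. M. (2008). Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli* **14** 1108–1133.

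FREES, E. W. (1989). Infinite order U-statistics. *Scand. J. Statist.* **16** 29–45.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

MADIMAN, M. and BARRON, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* **53** 2317–2329.

MINSKER, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

RAY, K. and SCHMIDT-HIEBER, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems* **32** 065003.

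STUTE, W. (1991). Conditional U-statistics. *Ann. Probab.* **19** 812–825.

STUTE, W. (1994). Universally consistent conditional U-statistics. *Ann. Statist.* **22** 460–473.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
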